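# Proving and Predicting the Critical Point of Q-Value Divergence in Offline RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-values learned from a fixed dataset often diverge. Yue, Lu, Kang, Song and Huang derived a growth law for this divergence in ReLU networks. They assumed that training reaches a *critical point*, where the greedy policy and the direction of the Neural Tangent Kernel (NTK) stabilize, and left its existence open. We prove that it exists under an explicit inequality on the data, at every depth and from random initialization. For normalized inputs, nonnegative rewards and at least two action dimensions, the inequality holds for almost every dataset once the action set is large enough. We compute the terminal kernel, the terminal action and the Self-Excite Eigenvalue Measure (SEEM) before training, and sharpen their upper bound on the growth to an asymptotic equality. Under a weaker condition we obtain matching upper and lower bounds, even on trajectories that have no critical point. Finally, we show that the threshold for stability of the critical point is SEEM divided by the depth.

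## 1 Introduction

Bootstrapping from off-policy data can send value estimates to infinity [2]. For neural networks, Yue et al. [1] trace this to *self-excitation*: a gradient step raises the target by more than it raises the prediction.

Their main theorem [1, Theorem 3] concerns an $L$-layer ReLU network trained with infinitesimal steps. It assumes a critical point [1, Assumption 2] and forms a matrix from the terminal kernel, whose top eigenvalue is called SEEM. It asserts that the temporal-difference (TD) error diverges exactly when SEEM is positive, and that it then grows as $O\big((1-C'\,\mathrm{SEEM}\,t)^{-L/(2L-2)}\big)$ for an undetermined $C'$.

The assumption concerns the entire future of the trajectory, and its support in [1] is experimental. A recent extension to Adam also assumes frozen Jacobians and targets [3]. We therefore ask: ***does the divergence law follow from the data and the initialization alone?***

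**Why should a critical point exist?** The dynamics are nonsmooth, they are not a gradient flow, and the weights leave every bounded set. We show that while the targets exceed the predictions, the network collapses to a single ReLU neuron. The direction of that neuron obeys an equation in input space.

**What can be known before training?** SEEM is defined through a kernel that is seen only after the fact. Our equation depends on neither depth nor width, and its fixed point determines that kernel.

There are three contributions.

- **Existence:** We derive the critical point and exact blow-up asymptotics from a condition on the dataset (Theorem 3). Nothing is assumed about the trajectory.
- **Prediction:** We give an explicit test for that condition (Theorem 4), a formula for SEEM, and a sharp local stability threshold (Theorem 5).
- **Divergence without a critical point:** We exhibit an open set of trajectories on which the assumption of [1] is false and our two-sided growth law holds (Proposition 6).

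## 2 Preliminaries

**Notation.** The dataset is $\{(s_i,a_i,s_i',r_i)\}_{i=1}^M$, the discount is $\gamma\in(0,1)$, and the action set $\mathcal A$ is compact. Put
$$y_i=(s_i,a_i)\in\mathbb R^d,\qquad x_i=(1,y_i),\qquad x_i'(a)=(1,s_i',a).$$
Throughout, **inputs are normalized, $|y_i|<1$, and rewards are nonnegative and not all zero**. The norm $|\cdot|$ is Euclidean or Frobenius. A bar over data or TD errors denotes the average over $i$. Let $y_r=\sum r_iy_i/\sum r_i$, and let $a_r$ be its action block.

With $L\ge2$ and $\sigma=\max(\cdot,0)$, the network is
$$z_1=W_1x,\qquad h_\ell=\sigma(z_\ell),\qquad z_\ell=W_\ell h_{\ell-1}+\nu^{\ell-1}b_\ell\quad(2\le\ell\le L),\qquad f_\theta(x)=z_L .$$
We set $h_0=x$. The first-layer bias is part of $W_1$. Taking $\nu=1$ gives the network of [1], with all biases trained, and $\nu=0$ removes the deeper biases. We regard $\nu$ as a frozen coordinate of $\theta=(W,b,\nu)$, so that $f_\theta$ is exactly $L$-homogeneous in $\theta$. Write $\rho=|\theta|/\sqrt L$ and $\vartheta=\theta/\rho$.

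**Gradients and the NTK.** A *gate* is a diagonal matrix $D_\ell$ with entries in $[0,1]$ and $D_\ell z_\ell=h_\ell$. Put $v_L=1$ and $v_\ell=D_\ell W_{\ell+1}^\top v_{\ell+1}$. The backpropagated gradient has blocks $v_\ell h_{\ell-1}^\top$ for $W_\ell$, $\nu^{\ell-1}v_\ell$ for $b_\ell$, and $0$ for $\nu$. Let $\Phi(\theta,x)$ be the convex hull of these gradients over all gates. The NTK is $k_\theta(x,x')=\langle\phi,\phi'\rangle$, for any choice of $\phi\in\Phi(\theta,x)$ and $\phi'\in\Phi(\theta,x')$.

**Q-value iteration.** The TD error is $u=-\delta$, where
$$\delta_i(\theta)=r_i+\gamma\max_{a\in\mathcal A}f_\theta(x_i'(a))-f_\theta(x_i).$$
As in [1], steps are infinitesimal and there is no target network:
$$\dot\theta\in\frac1M\sum_i\delta_i(\theta)\,\Phi(\theta,x_i).\tag{1}$$
A *solution* is an absolutely continuous curve that satisfies (1) almost everywhere on a maximal interval $[0,T)$. Solutions need not be unique, and our guarantees cover all of them.

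## 3 Theoretical Analysis

Let $n(y)=\sqrt{1+|y|^2}$. Let $\mathcal R$ be the set of parameters with $b=0$, $\nu=0$ and
$$W_\ell=q_\ell q_{\ell-1}^\top,\qquad q_L=1,\qquad q_0=(1,y)/n(y),\quad y\in\operatorname{conv}\{y_i\},$$
where $q_1,\dots,q_{L-1}$ are entrywise nonnegative unit vectors. Such a network computes the single neuron $\sigma(q_0\cdot x)$.

Put $\Delta(\theta)=\operatorname{dist}(\vartheta,\mathcal R)$. When $\Delta$ is small, define the *direction* $y(\theta)$ by $W_L\cdots W_1\propto(1,y(\theta))^\top$. Finally, define
$$g_i(y)=\gamma\max_{a\in\mathcal A}(1,y)\cdot x_i'(a)-(1,y)\cdot x_i,\qquad g=\frac1M\sum_ig_i,\qquad \Gamma(y)=\frac{\sum_i g_i(y)\,y_i}{\sum_i g_i(y)} .$$
None of $g_i$, $g$ and $\Gamma$ depends on the network. The first theorem reduces (1) to an equation for $y$. All proofs are in Appendices B and C.

**Theorem 1.** *Let $Y$ be a compact subset of the closed unit ball on which every $g_i$ is positive. There are $\Delta_0,c,C,\alpha>0$, independent of the rewards, with the following property. Suppose a solution has $\Delta(\theta_{t_0})<\Delta_0$ and $y(\theta_{t_0})\in Y$. For as long as $y$ stays in $Y$, every $\delta_i\ge c\rho^L$. In the clock $d\tau=\bar\delta\rho^{L-2}dt$, started at $t_0$, we then have $c\le\rho'/\rho\le C$ and*
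$$y'=n(y)\big[\beta y_r+(1-\beta)\Gamma(y)-y\big]+\mathcal E,\qquad \Delta+|\mathcal E|\le C\,\Delta(\theta_{t_0})^\alpha e^{-\alpha\tau},\tag{2}$$
*where $\beta=\bar r/\bar\delta\in(0,1)$.*

### 3.1 Existence of the Critical Point

**Definition 2.** The dataset is *self-exciting* if there is a compact convex subset $Y$ of the closed unit ball such that every $g_i$ is positive on $Y$ and $\{y_r\}\cup\Gamma(Y)\subset\operatorname{int}Y$. It is *contractive* if, in addition, $\Gamma$ is $\kappa$-Lipschitz on $Y$ for some $\kappa<1$.

In the contractive case $\Gamma$ has a unique fixed point $y_*$ in $Y$. For any fixed point $y_*$ we write
$$\lambda=g(y_*),\qquad w=(1,y_*)/n(y_*),\qquad \mathcal A_*=\arg\max_{a\in\mathcal A}\ w\cdot(0,0,a).$$

We initialize with hidden width $m$, independent $\mathcal N(0,\varepsilon^2/m)$ weights and $b=0$, where
$$\varepsilon^L\le\varepsilon_0\bar r,\qquad \nu\le\varepsilon_0\varepsilon.\tag{3}$$
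For $\nu=0$ this is ordinary small initialization. For $\nu=1$ it requires a large weight scale and still larger rewards.

**Theorem 3.** *Let the dataset be self-exciting. For all $L\ge2$ and $m$ there is $\varepsilon_0>0$, independent of the overall scale of the rewards, such that the following holds under (3). With probability at least $1-Ce^{-cm}$, where $c,C$ depend only on $L,M,d$, every solution satisfies (a).*

*(a) **Blow-up.** $T<\infty$. As $t\uparrow T$, we have $\Delta(\theta_t)=O((T-t)^\alpha)$ for some $\alpha>0$, and for every $i$,*
$$-u_{t,i}=\Theta\big((T-t)^{-L/(2L-2)}\big),\qquad f_{\theta_t}(x_i)=\Theta\big((T-t)^{-L/(2L-2)}\big).$$

*If the dataset is contractive, these solutions also satisfy (b) and (c).*

*(b) **Critical point.** $\vartheta_t$ converges to a point of $\mathcal R$ with $q_0=w$. Whenever $w\cdot x\neq0$ and $w\cdot x'\ne0$,*
$$\frac{k_{\theta_t}(x,x')}{\rho_t^{2L-2}}\to\bar k(x,x')=\mathbf 1_{\{w\cdot x>0,\ w\cdot x'>0\}}\big[x\cdot x'+(L-1)(w\cdot x)(w\cdot x')\big].$$
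*All greedy actions at the states $s_i'$ approach $\mathcal A_*$. If $\mathcal A_*=\{a_*\}$ and $\mathcal A$ is finite or a polytope, they all equal $a_*$ from some time $t_0<T$ on.*

*(c) **Exact growth.** With relative error $O((T-t)^\alpha)$,*
$$\rho_t^{2-2L}\sim(2L-2)\lambda(T-t),\qquad u_{t,i}\sim-\frac{g_i(y_*)}{n(y_*)}\big[(2L-2)\lambda(T-t)\big]^{-L/(2L-2)}.$$

*For arbitrary widths, arbitrary reward scale and either value of $\nu$, the same conclusions hold on a nonempty open set of initializations.*

Part (b) is the stabilization of kernel direction and policy that [1] assumes. Part (c) determines the constant left open there.

### 3.2 Prediction Ability

**A test on the data.** Put $o_i=(\gamma s_i'-s_i,\,-a_i)$ and
$$S=\max_i|o_i-\bar o|,\qquad G=\max_{a\in\mathcal A}|\bar o+(0,\gamma a)|,\qquad g_{\min}=\min_{y\in[y_r,\bar y]}g(y).$$

**Theorem 4.**

*(i) If $g_{\min}>2S+2\sqrt{GS}$, the dataset is contractive.*

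*(ii) Let $\mathcal A=R\mathcal A_0$, where $\mathcal A_0$ is compact and $0\in\operatorname{int}\mathcal A_0$. Every dataset with $0\notin[a_r,\bar a]$ is contractive for all large $R$, and*
$$y_*=\bar y+O(1/R),\qquad \lambda=\gamma R\max_{a\in\mathcal A_0}\bar a\cdot a+O(1).$$

*(iii) For $M=1$ the test reads $g(y_1)>0$, and it is sharp. If $g(y_1)<0$, $\nu=0$ and $\varepsilon$ is small, then all solutions are bounded with probability at least $1-Ce^{-cm}$.*

With two or more action dimensions, the condition $0\notin[a_r,\bar a]$ excludes only a null set of action tuples $(a_1,\dots,a_M)$. Part (ii) places no restriction on the transitions, the sample size or the discount.

**SEEM and the stability threshold.** Let $y_*$ be any fixed point of $\Gamma$ with all $g_i(y_*)>0$ and $\mathcal A_*=\{a_*\}$. The dataset need not be self-exciting. In our normalization, the terminal matrix of [1] is
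$$\bar A_{ij}=\tfrac1M\big[\gamma\bar k(x_i'(a_*),x_j)-\bar k(x_i,x_j)\big].$$

**Theorem 5.** *The vector $(g_i(y_*))_i$ is an eigenvector of $\bar A$ with eigenvalue $L\lambda$. Let $\lambda_2$ be the largest real part among the remaining eigenvalues, with $\lambda_2=-\infty$ if $M=1$.*

*(i) At the fixed point in Theorem 3, the remaining eigenvalues have modulus at most $\kappa\lambda$. Hence $\mathrm{SEEM}=L\lambda$.*

*(ii) If $\lambda_2<\lambda$, every solution for which $\Delta+|y-y_*|+1/\rho$ is small enough at some time satisfies (a), (b) and (c).*

*(iii) If $\lambda_2>\lambda$, there is $\eta>0$ for which some solutions start with this quantity arbitrarily small and reach $|y-y_*|\ge\eta$.*

### 3.3 Discussions

**Interpretation.** When all $\delta_i$ are positive, the negative weights grow at most polylogarithmically in $\rho$. The network therefore becomes essentially nonnegative. It is then linear on the data, and its layers align to rank one. A single neuron is maximized at an extreme action, which keeps the targets above the predictions. In our regime, this accounts for the extreme actions and the parameter alignment observed in [1].

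**A dominant eigenvalue is not enough.** With a frozen kernel, the TD error aligns with the top eigenvector once $\lambda_2<\mathrm{SEEM}$. The true threshold in Theorem 5 is $\mathrm{SEEM}/L$. The reason is that all $L$ layers increase the scale of the collapsed network, while only the first layer turns it. Appendix C.2 gives an example between the two thresholds.

**Some condition on the data is necessary.** The exceptional case in Theorem 4(ii) cannot be removed.

**Proposition 6.** *For each $\gamma$ there is a dataset of four transitions, with $a_r=\bar a=0$, that is self-exciting whenever $\mathcal A$ is a disc about $0$ of radius $R\ge9/\gamma$. For every architecture there is a nonempty open set of initializations whose solutions satisfy Theorem 3(a), while neither the greedy actions nor the direction of the NTK Gram matrix converges.*

**Similarities and differences to previous works.** The matrix $\bar A$ and the exponent $L/(2L-2)$ are due to [1]. There and in [3], stabilization is a hypothesis. Gulcehre et al. [4] prove divergence for one hand-built offline problem and network. Theorem 3 covers randomly initialized networks of any depth on an explicit class of datasets, and identifies the limit.

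## 4 Conclusion and Limitations

On contractive datasets, the critical point of [1] exists, and its kernel, action and growth constant can be computed before training. On self-exciting datasets, the growth exponent is exact whether or not a critical point exists.

We do not classify all datasets. Our conditions are sufficient for divergence, and we prove a boundedness converse only for $M=1$. They describe overestimation on every transition, and we do not claim that standard benchmarks satisfy them. The constant $\varepsilon_0$ comes from compactness and is not explicit. Finite step sizes, Adam and target networks are not treated.

## A Related Works

**Value divergence with neural networks.** Brandfonbrener and Bruna [5] use homogeneity to control the norm in on-policy TD. Gallici et al. [6] prove stability for wide critics with LayerNorm and weight decay. Rank collapse under bootstrapping is documented in [7].

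**Alignment in supervised learning.** We borrow several tools from this area.

- The neuron invariant is from [8]. The matrix invariant of linear networks, and its use to force rank one, are from [9, 10]. Le and Jegelka [11] extend the matrix invariant to stably activated neurons and show that it fails for general ReLU layers.
- Positively correlated inputs are used for two-layer networks in [12, 13].
- The early-phase rescaling follows [14, 15]. The convergence theorem in [15] excludes ReLU networks, although that paper characterizes their rank-one stationary directions.
- The monotone quantity in Lemma 5 is the analogue of the normalized margin of [16].

Lemma 2 is the step that lets these tools apply to Q-learning. It needs no objective function and no stable activation pattern, and the sample weights may vary arbitrarily in time.

## B Proof of Main Theorems

The positive constants $c,C,\alpha$ may change from line to line. Up to the end of the proof of Theorem 1 they depend on neither the solution nor the rewards. Differential relations hold almost everywhere.

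Let $K$ be the convex cone generated by the $x_i$, and let $\mu=\min_{i,j}x_i\cdot x_j$. Normalization gives $\mu>0$. The unit vectors of $K$ are exactly the vectors $q_0$ allowed in $\mathcal R$, and they satisfy $q_0\cdot x_i\ge\mu/\sqrt2$.

We use four standard facts.

**(F1)** $\Phi$ is $(L-1)$-homogeneous and locally bounded, with closed graph and nonempty compact convex values. For inclusions with such a right-hand side, solutions exist and are unbounded if $T<\infty$. If uniformly Lipschitz curves solve the inclusion up to uniformly vanishing errors, then any uniform limit is a solution [18, Theorem 1.4.1 and Chapter 2].

**(F2)** Along absolutely continuous curves of parameters or inputs, the chain rule holds with any gates [17]. Indeed, $\dot z=0$ almost everywhere on $\{z=0\}$.

**(F3)** The *imbalance* of a hidden neuron is the squared norm of its incoming weights and bias, minus that of its outgoing weights. It is constant whenever the velocity is a linear combination of backpropagated gradients [8]. This follows from $v_{\ell,j}z_{\ell,j}=(W_{\ell+1}^\top v_{\ell+1})_jh_{\ell,j}$.

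**(F4)** If $F_1,F_2\ge0$ are continuous semialgebraic functions on a compact semialgebraic set, and $F_2$ vanishes wherever $F_1$ does, then $F_2\le CF_1^\alpha$. This is Łojasiewicz's inequality [19, Corollary 2.6.7].

### B.1 Collapse to One Neuron

Let $\mathcal C_1$ be the cone of matrices whose rows lie in $K$. For $\ell\ge2$, let $\mathcal C_\ell$ be the cone of entrywise nonnegative matrices. Put $E_\ell=\operatorname{dist}(W_\ell,\mathcal C_\ell)$, and let $\iota\ge0$ be the square root of the largest absolute imbalance. Put $Q_\ell=W_\ell W_\ell^\top-W_{\ell+1}^\top W_{\ell+1}$ for $\ell<L$. Define the scale-invariant quantities
$$\xi=\frac{\sum_\ell E_\ell+\iota+|b|+|\nu|}{\rho},\qquad \zeta=\frac{\sum_\ell|Q_\ell|}{\rho^2}.$$
Let $\phi^{\rm lin}(\theta,x)=\nabla_\theta(W_L\cdots W_1x)$.

**Lemma 1.** *Every $\phi\in\Phi(\vartheta,x_i)$ satisfies $|\phi-\phi^{\rm lin}(\vartheta,x_i)|\le C\xi^\alpha$. Also $\xi+\zeta\le C\Delta^{1/2}$ and $\Delta\le C(\xi+\zeta)^\alpha$.*

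*Proof.* Work on the sphere $\rho=1$ and suppose $\xi=0$. We claim that a neuron with a nonzero incoming row has positive preactivation at $x_i$. In the first layer this follows from $\mu>0$. In a later layer, the row has a positive entry. The neuron feeding that entry has nonzero outgoing weights, so by balance it has nonzero incoming weights. By induction its activation is positive. All other terms are nonnegative, which proves the claim.

The remaining neurons have zero preactivation and zero outgoing weights. Thus $h_\ell=z_\ell$ and $D_\ell W_{\ell+1}^\top=W_{\ell+1}^\top$ for all gates, so $\phi=\phi^{\rm lin}$. The pairs consisting of $\vartheta$ and a choice of gates at $x_i$ form a compact semialgebraic set. Applying (F4) on it and taking convex combinations gives the first bound.

The functions $E_\ell$, $\iota^2$, $|b|$, $|\nu|$ and $Q_\ell$ are Lipschitz on the sphere and vanish on $\mathcal R$. This gives the second bound.

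Suppose $\xi=\zeta=0$. Taking traces of the $Q_\ell$ gives $|W_\ell|=1$ for all $\ell$. In particular $W_L=q_{L-1}^\top$ for a nonnegative unit vector $q_{L-1}$. If $W_{\ell+1}=q_{\ell+1}q_\ell^\top$, then $W_\ell W_\ell^\top=q_\ell q_\ell^\top$. Hence $W_\ell=q_\ell q_{\ell-1}^\top$, where $q_{\ell-1}=W_\ell^\top q_\ell$ is a unit vector. It is nonnegative if $\ell\ge2$ and lies in $K$ if $\ell=1$. So $\vartheta\in\mathcal R$, and (F4) gives the last bound. ∎

Call a nonvanishing, locally absolutely continuous curve an *ascent curve* if
$$\theta'=\rho\sum_ip_i\phi_i,\qquad \phi_i\in\Phi(\vartheta,x_i),$$
for some probability vector $p$ that may depend on $\tau$. A solution of (1) with all $\delta_i>0$ is an ascent curve in the clock of Theorem 1, with $p_i=\delta_i/(M\bar\delta)$.

**Lemma 2.** *For each $c_0>0$ there are $C,\alpha$ such that every ascent curve with $\rho'/\rho\ge c_0$ satisfies $\Delta(\tau)\le C\Delta(0)^\alpha e^{-\alpha\tau}$.*

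*Proof.* At $\vartheta$, the vector $v_\ell$ is a product of gates and of the bounded matrices $W_j^\top/\rho$ with $j>\ell$. Replacing these matrices by their positive parts gives a vector $v_\ell^+\ge0$ with
$$|v_\ell-v_\ell^+|\le C\sum_{j>\ell}E_j/\rho .$$
Moreover $v_\ell^+h_{\ell-1}^\top\in\mathcal C_\ell$, because $h_0=x_i$ and $h_j\ge0$ for $j\ge1$. Distance to a convex cone is sublinear, so
$$E_\ell'\le\operatorname{dist}(W_\ell',\mathcal C_\ell)\le C\sum_{j>\ell}E_j .$$
This system is strictly triangular. Integrating from $\ell=L$ downward gives
$$\sum_\ell E_\ell(\tau)\le C(1+\tau)^{L-1}\sum_\ell E_\ell(0).$$
Also $\iota$ and $\nu$ are constant, and $|b'|\le C|\nu|$. Since $\rho(\tau)\ge\rho(0)e^{c_0\tau}$, we obtain $\xi(\tau)\le C\xi(0)e^{-c_0\tau/2}$.

The blocks of the linear gradient satisfy $\phi^{\rm lin}_\ell W_\ell^\top=W_{\ell+1}^\top\phi^{\rm lin}_{\ell+1}$. Thus motion along $\phi^{\rm lin}$ leaves $Q_\ell$ unchanged. By Lemma 1, $|Q_\ell'|\le C\rho^2\xi^\alpha$, and therefore
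$$\zeta'\le-2c_0\zeta+C\xi^\alpha .$$
Integrate this inequality and apply the last two bounds of Lemma 1. ∎

**Lemma 3.** *On an ascent curve, put $y_p=\sum p_iy_i$. Whenever $\Delta$ is small enough,*
$$\frac{\rho'}{\rho}=\frac{1+y\cdot y_p}{n(y)}+O(\Delta^\alpha)\ge\frac\mu2,\qquad y'=n(y)(y_p-y)+O(\Delta^\alpha),\qquad |\vartheta'|\le|y_p-y|+O(\Delta^\alpha).$$

*Proof.* Write $V=\sum p_i\phi_i$. Then
$$\rho'/\rho=\langle\vartheta,V\rangle/L,\qquad y'=Dy(\vartheta)V,\qquad \vartheta'=V-(\rho'/\rho)\vartheta .$$
The map $y(\cdot)$ is smooth near $\mathcal R$. By Lemma 1 we may, at a cost of $O(\Delta^\alpha)$, replace $\vartheta$ by a nearest point of $\mathcal R$, and $V$ by $\phi^{\rm lin}$ at that point with input $x_p=(1,y_p)$.

This gradient has first block $q_1x_p^\top$ and later blocks $(q_0\cdot x_p)W_\ell$. It gives the radial rate $q_0\cdot x_p\ge\mu/\sqrt2$. It moves $(W_L\cdots W_1)^\top=q_0$ with velocity $x_p+(L-1)(q_0\cdot x_p)q_0$. Since the first coordinate of $q_0$ is $1/n(y)$, it moves $y$ with velocity $n(y)(y_p-y)$. Finally, the only nonzero block of $\vartheta'$ is $q_1(x_p-(q_0\cdot x_p)q_0)^\top$, whose norm is at most $|x_p-(1,y)|$. ∎

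**Proof of Theorem 1.** By homogeneity, $\delta_i=r_i+\rho^L\tilde g_i$, where $\tilde g_i=\gamma\max_af_\vartheta(x_i'(a))-f_\vartheta(x_i)$. Uniformly on bounded sets of inputs,
$$f_\vartheta(x)=\sigma((1,y)\cdot x)/n(y)+O(\Delta).$$
For $y\in Y$ we have $(1,y)\cdot x_i>0$. Then $g_i(y)>0$ forces $\max_a(1,y)\cdot x_i'(a)>0$, so $\sigma$ can be dropped in both terms:
$$\tilde g_i=g_i(y)/n(y)+O(\Delta).\tag{4}$$

Choose $\Delta_1$ so that, for $\Delta\le\Delta_1$ and $y\in Y$, Lemma 3 applies and every $\tilde g_i\ge c$. While these two conditions hold, the solution is an ascent curve with $\mu/2\le\rho'/\rho\le C$ and
$$y_p=\beta y_r+(1-\beta)\frac{\sum\tilde g_iy_i}{\sum\tilde g_i}=\beta y_r+(1-\beta)\Gamma(y)+O(\Delta).\tag{5}$$
If $\Delta_0$ is small enough, Lemma 2 keeps $\Delta\le\Delta_1/2$ during this time. So $\Delta$ cannot reach $\Delta_1$ while $y\in Y$. Lemmas 2 and 3, with (5), give (2). ∎

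### B.2 Behavior at the Terminal Time

**Lemma 4.** *In Theorem 1, suppose that $y$ never leaves $Y$. Then $\tau\to\infty$ and (a) holds. If $y$ converges exponentially in $\tau$ to a fixed point $y_*$ of $\Gamma$, then (b) and (c) hold.*

*Proof.* We have the identity
$$-\frac{d}{dt}\rho^{2-2L}=(2L-2)\,\frac{\rho'}{\rho}\,\frac{\bar\delta}{\rho^L}.\tag{6}$$
The right side lies between two positive constants. Hence $T<\infty$. Since $\rho$ increases, (F1) gives $\rho\to\infty$. Integrating (6) gives $\rho^{2-2L}=\Theta(T-t)$.

From $\rho'/\rho\le C$ we get $\tau\to\infty$ and $e^{-\tau}=O((T-t)^\alpha)$. Both $\delta_i$ and $f_\theta(x_i)$ are $\Theta(\rho^L)$. Together with (2), this proves (a).

Now suppose $y\to y_*$ exponentially. The coefficient $\beta\le C\bar r\rho^{-L}$ decays exponentially and $\Gamma$ is Lipschitz on $Y$, so (5) gives $y_p\to y_*$ exponentially. By Lemma 3 and (4),
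$$\rho'/\rho\to n(y_*),\qquad \delta_i/\rho^L\to g_i(y_*)/n(y_*),$$
again exponentially. The right side of (6) is therefore $(2L-2)\lambda+O((T-t)^\alpha)$. Integrating proves (c).

By Lemma 3, $|\vartheta'|$ is integrable. So $\vartheta$ converges to some $\vartheta_*\in\mathcal R$, which has $q_0=w$. Consider the gradients at $\vartheta_*$.

- If $w\cdot x>0$, then $D_\ell q_\ell=q_\ell$ and $v_\ell=q_\ell$ for all gates. So $\Phi(\vartheta_*,x)$ is the single point with weight blocks $q_1x^\top$ and $(w\cdot x)q_\ell q_{\ell-1}^\top$ for $\ell\ge2$, and zero bias blocks.
- If $w\cdot x<0$, then $D_1q_1=0$ and all hidden activations vanish. So $\Phi(\vartheta_*,x)=\{0\}$.

The closed graph and local boundedness of $\Phi$ now give the kernel limit.

The functions $a\mapsto f_\vartheta(x_i'(a))$ converge uniformly to $\sigma(w\cdot x_i'(a))$. Its maximum is positive and is attained exactly on $\mathcal A_*$. So the greedy actions approach $\mathcal A_*$. This also settles the case of finite $\mathcal A$.

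If $\mathcal A$ is a polytope and $\mathcal A_*=\{a_*\}$, then $w\cdot(0,0,a-a_*)\le-c|a-a_*|$ on $\mathcal A$. Near $x_i'(a_*)$, the input gradients $W_1^\top v_1$ of $f_\vartheta$ converge uniformly to $w$, by the same closed-graph argument. By (F2), for $a\in\mathcal A$ near $a_*$,
$$f_\vartheta(x_i'(a))-f_\vartheta(x_i'(a_*))\le(-c+o(1))\,|a-a_*| .$$
Hence $a_*$ is eventually the only greedy action. ∎

### B.3 From Random Initialization

Fix $p_i=r_i/\sum_jr_j$. The *reward flow* is $\dot\theta\in\sum p_i\Phi(\theta,x_i)$, started with $b=0$ and $\nu=0$.

**Lemma 5.** *Let $\omega$ have independent $\mathcal N(0,1/m)$ weights. There is a compact set $\Omega$ with $\Pr(\omega\in\Omega)\ge1-Ce^{-cm}$, where $c,C$ depend only on $L,M,d$, such that every maximal solution of the reward flow from $\Omega$ has $\rho\to\infty$, $\Delta\to0$ and $y\to y_r$.*

*Proof.* Put $N=\sum p_if_\theta(x_i)$, $H=|\sum p_ih_{L-1}(x_i)|$ and $c_1=2^{1-L}/M$. Where all operator norms are at most $4$, the function $H$ has a Lipschitz constant depending only on $L$. Choose $c_2\le1$ so that $c_2$ times this constant is at most $c_1/2$. Define
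$$\Omega=\{\omega:\ \|W_\ell\|_{\rm op}\le3\text{ for all }\ell,\quad H\ge c_1,\quad N\ge-c_1c_2/4\}.$$

*Probability.* We may assume $m\ge d+1$. The operator-norm bounds then fail with exponentially small probability, by the standard Gaussian estimate.

Pick $i$ with $p_i\ge1/M$. Given the earlier layers and $h_{\ell-1}(x_i)\ne0$, the ratio $|h_\ell(x_i)|^2/|h_{\ell-1}(x_i)|^2$ is an average of $m$ independent copies of $\sigma(Z)^2$, with $Z$ standard normal. Its mean is $1/2$, so it is at least $1/4$ except with exponentially small probability. Activations are nonnegative and $|x_i|\ge1$, so these events give $H\ge c_1$.

Given the hidden layers, $N\sim\mathcal N(0,H^2/m)$, and the norm bounds give $H\le\sqrt2\,3^{L-1}$. So the last condition also fails with exponentially small probability.

*Escape.* By (F2), $\dot N=|\dot\theta|^2$. The last-layer block of $\dot\theta$ has norm $H$. Within distance $c_2$ of $\omega\in\Omega$ we have $H\ge c_1/2$, and hence
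$$\dot N\ge\tfrac{c_1}{2}|\dot\theta|\ge\tfrac{c_1^2}{4}.$$
Since $N$ is bounded on this ball, the solution leaves it. By then $N$ has gained at least $c_1c_2/2$, so it is positive.

*Alignment.* Homogeneity gives $\langle\theta,\dot\theta\rangle=LN$, that is, $\rho\dot\rho=N$. By Cauchy–Schwarz, $\dot N\ge LN\dot\rho/\rho$. So once $N>0$, the ratio $N/\rho^L$ is nondecreasing. Also $\rho\to\infty$: by (F1) if the maximal time is finite, and by $\rho\dot\rho=N$ otherwise.

In the clock $d\tau=\rho^{L-2}dt$, the solution is an ascent curve with $\rho'/\rho=N/\rho^L$. This rate lies between positive constants, so $\tau\to\infty$. Lemma 2 gives $\Delta\to0$. Lemma 3 then gives $|y-y_r|'\le-|y-y_r|+o(1)$, so $y\to y_r$. ∎

**Proof of Theorem 3.**

*Step 1: a trapping region.* Let $Y_0\subset\operatorname{int}Y$ be any compact convex set containing $y_r$ and $\Gamma(Y)$. Choose $\eta>0$ so that the $2\eta$-neighborhood of $Y_0$ lies in $Y$. Define
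$$U=\{\theta\neq0:\ \Delta<\Delta_2,\ \operatorname{dist}(y,Y_0)<\eta\},$$
where $\Delta_2\le\Delta_0$ is so small that (2) gives $|\mathcal E|\le\eta$. The set $U$ is an open cone in $(W,b,\nu)$ and does not depend on the reward scale.

Consider a solution that meets $U$. While $y\in Y$, the point $\beta y_r+(1-\beta)\Gamma(y)$ lies in $Y_0$. By convexity of the distance and $n\ge1$,
$$\operatorname{dist}(y,Y_0)'\le-\operatorname{dist}(y,Y_0)+\eta .$$
So the distance never exceeds $\eta$, and $y$ never leaves $Y$. Lemma 4 gives (a).

In the contractive case, (2) also gives
$$|y-y_*|'\le-(1-\kappa)|y-y_*|+C\beta+|\mathcal E| .$$
The last two terms decay exponentially. Hence so does $|y-y_*|$, and Lemma 4 gives (b) and (c).

Take a large multiple of a point of $\mathcal R$ with direction $y_r$, and set its $\nu$-coordinate to $0$ or $1$. The result lies in $U$. This proves the claim about open sets.

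*Step 2: entering the region.* We show that, for small $\varepsilon_0$, every solution from $(\varepsilon\omega,0,\nu)$ with $\omega\in\Omega$ meets $U$. The rescaled curve $\tilde\theta(t)=\varepsilon^{-1}\theta\big(t/(\bar r\varepsilon^{L-2})\big)$ starts at $(\omega,0,\nu/\varepsilon)$ and satisfies
$$\dot{\tilde\theta}\in\sum_i\Big(p_i+\frac{\varepsilon^L}{M\bar r}\big[\gamma\max_af_{\tilde\theta}(x_i'(a))-f_{\tilde\theta}(x_i)\big]\Big)\Phi(\tilde\theta,x_i).$$
Suppose the claim fails. Then there are such curves $\tilde\theta_j$ that avoid $U$, with $\varepsilon_j^L/\bar r_j\to0$, $\nu/\varepsilon_j\to0$ and $\omega_j\to\omega\in\Omega$.

For each large integer $k$, stop these curves at their first exit from the ball of radius $k$. The stopped curves are uniformly Lipschitz. Along a diagonal subsequence, for every $k$, they converge locally uniformly and their exit times converge to some $t_k\in(0,\infty]$.

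By (F1), the limit solves the reward flow from $\omega$ on $[0,\sup_kt_k)$. It is maximal, because either this interval is infinite or the limit has norm $k$ at time $t_k$ for every large $k$. By Lemma 5 it lies in $U$ at some time. Since $U$ is open, so does $\tilde\theta_j$ for large $j$. This is a contradiction. ∎

### B.4 The Data Test and the Spectrum

**Proof of Theorem 4.** (i) Expanding the definition gives
$$g_i(y)=\gamma-1+y\cdot o_i+\gamma\max_{a\in\mathcal A}y\cdot(0,a).$$
Hence $g$ is $G$-Lipschitz, $g_i-g=y\cdot(o_i-\bar o)$, and
$$\Gamma(y)=\bar y+\frac{\Sigma y}{g(y)},\qquad \Sigma=\frac1M\sum_iy_i(o_i-\bar o)^\top,\qquad \|\Sigma\|_{\rm op}\le S .$$

Put $g_0=g_{\min}/2$. The hypothesis says $S/g_0+\sqrt{GS}/g_0<1$. So
$$\kappa:=S/g_0+GS/g_0^2<1,$$
and we can choose $\eta>S/g_0$ with $G\eta\le g_0$. Let $Y$ consist of the points of the closed unit ball within distance $\eta$ of $[y_r,\bar y]$. Then $y_r\in\operatorname{int}Y$.

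On $Y$ we have $g\ge g_0$ and $g_i\ge g_0-S>0$. Thus $\Gamma(y)$ is a convex combination of the $y_i$, so $|\Gamma(y)|<1$. Also $|\Gamma(y)-\bar y|\le S/g_0<\eta$. Therefore $\Gamma(Y)\subset\operatorname{int}Y$. The displayed formula for $\Gamma$ shows that it is $\kappa$-Lipschitz on $Y$.

(ii) The action block of $y$ is bounded away from zero on $[y_r,\bar y]$. So $g_{\min}\ge cR-C$, while $G=O(R)$ and $S$ is fixed. Hence (i) applies for large $R$. Moreover $|y_*-\bar y|\le S/g_0=O(1/R)$, and so $\lambda=g(\bar y)+O(1)$.

(iii) Here $S=0$ and $y_r=\bar y=y_1$. For $\omega\in\Omega$ and small $\varepsilon$, the initial $\delta_1$ is positive. On bounded sets $|\dot\delta_1|\le C|\dot\theta|\le C|\delta_1|$, so $\delta_1$ stays positive. The solution is therefore a time change of a solution of the reward flow.

If it were unbounded, that reward-flow solution would be maximal. Lemma 5 would then give
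$$\delta_1/\rho^L\to\max\{g(y_1),-|x_1|^2\}/|x_1|<0,$$
which contradicts $\delta_1>0$. ∎

**Proof of Theorem 5.** Let $X$ have rows $x_i$, let $Z$ have rows $\gamma x_i'(a_*)-x_i$, and put $B=X^\top Z/M$. All the inputs involved have positive inner product with $w$. Therefore
$$\bar A=\tfrac1MZ\big(I+(L-1)ww^\top\big)X^\top .$$
A support function is differentiable where its maximizer is unique. Hence $\Gamma$ is differentiable at $y_*$, and
$$g(y)\,(1,\Gamma(y))=B(1,y)+o(|y-y_*|).$$
Evaluating at $y_*$ gives $Bw=\lambda w$. Differentiating shows that $B$ acts on $\mathbb R^{d+1}/\mathbb Rw$ as $\lambda D\Gamma(y_*)$.

Counted with multiplicity, the nonzero eigenvalues of $\bar A$ are those of
$$B\big(I+(L-1)ww^\top\big)=B+(L-1)\lambda ww^\top .$$
This matrix multiplies $w$ by $L\lambda$ and acts on the quotient as $B$ does. So the nonzero eigenvalues of $\bar A$ are $L\lambda$ and those of $\lambda D\Gamma(y_*)$. Also $\bar AZw=L\lambda Zw$, and $Zw=(g_i(y_*))_i/n(y_*)$. In the contractive case $\|D\Gamma(y_*)\|_{\rm op}\le\kappa$. This proves the first claim and (i).

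For the remaining parts, apply Theorem 1 on a small closed ball $Y$ about $y_*$. Put $F(y)=n(y)(\Gamma(y)-y)$. This field is Lipschitz on $Y$, and $DF(y_*)=n(y_*)(D\Gamma(y_*)-I)$. Equation (2) becomes
$$y'=F(y)+\tilde{\mathcal E},\qquad |\tilde{\mathcal E}|\le C\big(\Delta(0)^\alpha+\rho(0)^{-L}\big)e^{-\alpha\tau}.\tag{7}$$

(ii) All eigenvalues of $DF(y_*)$ have negative real part. The Lyapunov equation gives an inner-product norm in which, after shrinking $Y$,
$$\|y-y_*\|'\le-c\|y-y_*\|+C|\tilde{\mathcal E}| .$$
If the initial quantity is small, then $y$ stays in $Y$ and converges exponentially. Lemma 4 applies.

(iii) The map $\Gamma$ takes values in the affine hull $\Pi$ of the $y_i$. So $F$ is tangent to $\Pi$, and every nonzero eigenvalue of $D\Gamma(y_*)$ survives restriction to $\Pi$. The linearization of $F$ on $\Pi$ thus has an eigenvalue with positive real part. Such an equilibrium is unstable, and differentiability at the equilibrium suffices for this [20, Chapter 13, Theorem 1.2].

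Hence there is $\eta>0$, smaller than a third of the radius of $Y$, such that solutions of $y'=F(y)$ on $\Pi$ starting arbitrarily near $y_*$ reach distance $2\eta$. Their starting points lie in $\operatorname{conv}\{y_i\}$, because $y_*$ is a strictly positive combination of the $y_i$.

Fix one such solution. Start (1) at a large multiple of a point of $\mathcal R$ with the same initial direction, with $\nu$ reset to its prescribed value. As the multiple grows, the error in (7) tends to zero uniformly. By Lemma 4, the clock runs to infinity unless $y$ leaves $Y$. By Gronwall's inequality, $y$ follows the chosen solution closely enough to reach distance $\eta$. ∎

## C More Observations and Deduction

### C.1 Divergence Without a Critical Point

**Proof of Proposition 6.** Let $e_1,\dots,e_4$ be the vectors $(\pm1,0)$ and $(0,\pm1)$, and let $J=\begin{pmatrix}2&-1\\1&2\end{pmatrix}$. Set
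$$s_i=(\tfrac12,\tfrac12e_i),\qquad a_i=\tfrac12e_i,\qquad \gamma s_i'=(\tfrac92-2\gamma,\ e_i+4J^\top e_i),\qquad r_i=1 .$$
Then $|y_i|^2=3/4$. At a point $y=(\frac12,\psi,\psi)$ with $\psi\in\mathbb R^2$,
$$g_i(y)=1+\gamma R|\psi|+4e_i\cdot J\psi\ge1,$$
because $4\sqrt5<9$. On these points, $\Gamma$ acts by $\psi\mapsto J\psi/(1+\gamma R|\psi|)$.

Let $Y_0=\operatorname{conv}\{y_i\}$, and let $Y$ be a small closed neighborhood of $Y_0$. All $g_i$ are positive on $Y$, so $\Gamma(Y)\subset Y_0$. The dataset is therefore self-exciting.

Write $\psi$ for the action block of $y(\theta)$. Start in the region $U$ from the proof of Theorem 3, with $|\psi|>1/(2\gamma R)$, $\Delta$ small and $\rho$ large. These conditions define a nonempty open set, on which (a) holds. The direction $y$ stays within $O(\Delta)$ of $Y_0$. So (2) gives
$$\psi'=n(y)\Big(\frac{J\psi}{1+\gamma R|\psi|}-\psi\Big)+\tilde{\mathcal E},$$
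where $\tilde{\mathcal E}$ is uniformly as small as we wish.

On the circle $|\psi|=1/(2\gamma R)$, the main term has outward component $n(y)|\psi|/3$. Hence $\psi$ stays outside this circle. The main term has angular velocity $n(y)/(1+\gamma R|\psi|)\ge1/(1+\gamma R)$. Since $\tau\to\infty$, the vector $\psi$ winds around the origin infinitely often.

The greedy actions are $R\psi/|\psi|+o(1)$, so they do not converge. By Lemma 1,
$$\frac{k_\theta(x_i,x_i)}{\rho^{2L-2}}=\frac74+(L-1)\frac{(5/4+\psi\cdot e_i)^2}{n(y)^2}+o(1).$$
The ratio of the entries for $e_i$ and $-e_i$ is above $1+c$ at times arbitrarily close to $T$, and below $1-c$ at other such times. Both entries are comparable to the norm of the Gram matrix. So its direction does not converge. ∎

### C.2 An Unstable Dominant Mode

Take a single action $0$ and two transitions with unit rewards,
$$s_\pm=(\tfrac12,\pm\tfrac12),\qquad \gamma s_\pm'=(\tfrac92-2\gamma,\pm\tfrac72).$$
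At $y=(\frac12,\psi,0)$ we have $g_\pm=1\pm3\psi$, and $\Gamma$ maps $\psi$ to $3\psi/2$. At the fixed point $\psi=0$ we get $\lambda=1$, and $\bar A$ has eigenvalues $L$ and $3/2$.

For every $L\ge2$, SEEM equals $L$ and is a simple, strictly dominant eigenvalue. This fixed point is nevertheless unstable, by Theorem 5(iii).
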